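# Optimal Regret under a Sequential Conditional Mutual Information Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential conditional mutual information (SCMI) measures what the output of an adaptive learner reveals about the observations it happened to receive. In bandits it has been used to bound regret from above, with one sampled arm as the output. We take the whole sequence of pulled arms as the output and ask how much SCMI low regret requires. For $K$ arms, horizon $T\ge K$ and an SCMI budget $0<B\le K$, we prove that the minimax regret is, up to universal constants,
$$\min\Big\{T,\ (KT^2\Lambda)^{1/3},\ (K^3T^2\Lambda/B)^{1/4}\Big\},\qquad \Lambda=\log(eK/B)+1/B .$$
For long horizons, regret of order $\sqrt{KT}$ therefore costs $\Theta(K)$ nats, while one nat gives regret $\Theta(K^{3/4}\sqrt T\log^{1/4}K)$. Up to the logarithm, the same tradeoff governs the conditional bias of the sample means. When the horizon is unknown, keeping the SCMI bounded costs a factor of order $\sqrt{\log\log T}$ in regret.

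## 1 Introduction

Information-theoretic analyses explain overfitting through the dependence of an algorithm's output on its data [1, 2]. Conditional mutual information (CMI) measures this dependence by asking which member of each pair in a supersample was used [3]. Futami and Fujisawa [4] extend the construction to adaptively generated observations. Their sequential CMI (SCMI) conditions each round on the observed past and the current pair.

In their bandit analysis, the output is one arm drawn from the current exponential-weights distribution, and its SCMI is at most $\log K$. A bandit algorithm also produces a dataset, however, and the *design* of that dataset, the sequence of pulled arms, is itself learned. When the design depends on the reward noise, sample means become biased and tests for fixed designs lose their guarantees [5, 6].

The SCMI of the design measures this dependence. It is evaluated at a fixed instance, so a policy is charged for reacting to noise and is not charged for depending on the true means. This leads to our question: **how much SCMI must the design of a low-regret policy carry?**

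Theorem 1 answers it up to universal constants for every number of arms, horizon and budget. To our knowledge, the best previous guarantee comes from differential privacy, following Neel and Roth [6]. For $1\le B\le K$, it multiplies the minimax regret by $(K/B)^{1/2}$ and logarithmic factors in $T$. We show that the correct multiplier for long horizons is $((K/B)\log(eK/B))^{1/4}$.

Section 3 defines the quantity and states the tradeoff. Section 4 applies it to inference, and shows that the lower bound reflects an actual bias in the collected data. Section 5 treats policies that do not know the horizon.

## 2 Preliminaries

Logarithms are natural, and $[K]=\{1,\dots,K\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. We assume $K\ge2$.

An instance $P=(P_a)_{a\in[K]}$ consists of reward distributions on $[0,1]$, with means $\mu_a$ and gaps $\Delta_a=\max_b\mu_b-\mu_a$. At round $t$, a possibly randomized policy chooses $A_t$ from its past observations and receives $R_t\sim P_{A_t}$. Write $A^t=(A_1,\dots,A_t)$, define $R^t$ likewise, and let $N_a$ count the pulls of arm $a$ in $T$ rounds. The regret is
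$$\mathrm{Reg}_T(P)=\mathbb E\sum_{t\le T}\Delta_{A_t}.$$
For $T\ge K$, its unconstrained minimax order is $\sqrt{KT}$ [7, 8].

We use Hoeffding's lemma and inequality, Pinsker's inequality, and the Donsker–Varadhan inequality $\mathbb E_p f\le \mathrm{KL}(p\|q)+\log\mathbb E_q e^f$. We also use $I(Y;X)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y\mid X)\|q)$, which holds for every fixed law $q$.

## 3 Regret under an SCMI Budget

### 3.1 SCMI of the design

We use the general construction of [4], with the next arm as the learner's state. Put $H_{t-1}=(A^t,R^{t-1})$. Draw two fresh independent rewards $R_{t,0},R_{t,1}\sim P_{A_t}$ and an independent fair selector $U_t$. The policy observes only $R_t=R_{t,U_t}$. With $G_{t-1}=(H_{t-1},R_{t,0},R_{t,1})$, the SCMI of the design is
$$\mathcal I_T(P)=\sum_{t=1}^T I(A^T;U_t\mid G_{t-1}).$$

The bandit section of [4] resamples the arm together with the reward. With the design as output, that pairing would charge even uniformly random play, because $A_t$ can identify the selector. The two pairings agree for deterministic policies.

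We compare $\mathcal I_T$ with two other quantities:
$$\zeta_t=\mathbb E[R_t\mid A^T,R^{t-1}]-\mu_{A_t},\qquad \mathcal D_T(P)=\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(R^T\mid A^T)\,\Big\|\,\bigotimes_{t\le T}P_{A_t}\Big).$$
The first is the bias of a reward once the later actions are known. The second is the directed information from rewards to actions [9]. It is the divergence from an experiment whose design has the same law but is drawn in advance.

**Lemma 1.** *For every policy and instance,*
$$\frac12\sum_{t\le T}\mathbb E\zeta_t^2\ \le\ \mathcal I_T(P)\ \le\ \mathcal D_T(P).$$

Our lower bounds use the left side of this comparison, and our policies control the right side.

### 3.2 Matching upper and lower bounds

For $T\ge K$ and $0<B\le K$, define
$$\Lambda=\log\frac{eK}{B}+\frac1B,\qquad \Psi(\lambda)=\min\Big\{T,\ (KT^2\lambda)^{1/3},\ \Big(\frac{K^3T^2\lambda}{B}\Big)^{1/4}\Big\}.$$
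Note that $1\le\Lambda\le 2K/B$.

**Theorem 1 (Regret under an SCMI budget).** *Let $T\ge K\ge2$ and $0<B\le K$.*

1. *There is a policy with $\mathcal I_T(P)\le\mathcal D_T(P)\le B$ and $\mathrm{Reg}_T(P)\le C\Psi(\Lambda)$ for every instance $P$.*
2. *If a policy has $\mathcal I_T(P)\le B$ for every Bernoulli instance, then $\mathrm{Reg}_T(P)\ge c\Psi(\Lambda)$ for some Bernoulli instance.*

The budget $B=K$ already gives regret $O(\sqrt{KT})$, so larger budgets do not improve the order. Conversely, for $\kappa\ge1$ and $T\ge C\kappa^6K$, worst-case regret at most $\kappa\sqrt{KT}$ requires SCMI at least $cK/\kappa^4$. For $B=1$ and $T\ge K^{5/2}$, the optimal regret is $\Theta(K^{3/4}\sqrt T\log^{1/4}K)$.

The following informal calculation explains the exponent. Suppose that a policy samples each plausible arm about $n$ times and then commits. Deciding whether an arm's gap exceeds $w$ reveals about $1/(nw^2)$ nats about its reward noise. There are $K$ such decisions, so the policy can only discard arms with gaps above $\sqrt{K/(nB)}$. Choosing one final arm is much cheaper, and has accuracy $\sqrt{\Lambda/n}$ within the same budget. The regret is then of order
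$$\underbrace{K\min\{n,\sqrt{nK/B}\}}_{\text{exploration}}+\underbrace{T\sqrt{\Lambda/n}}_{\text{commitment}}. \tag{1}$$
Appendix B proves that, for each $n$, every policy pays one of these two terms or has linear regret. Appendix C constructs a policy attaining their sum.

## 4 Application: Inference from bandit data

Let $\xi_a=N_a^{-1/2}\sum_{t:A_t=a}(R_t-\mu_a)$ be the rescaled error of the sample mean, with $\xi_a=0$ if $N_a=0$. Under a fixed design it has mean zero. We measure the total bias given the sample sizes by
$$\mathrm{Bias}_T(P)=\sum_{a=1}^K\mathbb E\big[(\mathbb E[\xi_a\mid N_a])^2\big].$$

**Corollary 1 (Regret and bias).** *Let $T\ge K$ and $0<B\le K$.*

1. *The policy of Theorem 1 has $\mathrm{Bias}_T\le2B$ on every instance. Any test that has level $\alpha$ under every fixed design has level at most $\alpha+\sqrt{B/2}$ under this policy.*
2. *Every policy with $\mathrm{Bias}_T\le2B$ on all Bernoulli instances has worst-case regret at least $c\Psi(1+1/B)$.*

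In particular, for large $T/K$, every policy with regret $O(\sqrt{KT})$ has $\mathrm{Bias}_T=\Omega(K)$ on some instance. Its sample means are then conditionally biased by a constant number of standard errors, in root mean square over the arms.

## 5 Application: Bandits without a known horizon

The policy in [4] runs indefinitely. For such policies, write $\mathrm{Reg}^*_T=\sup_P\mathrm{Reg}_T(P)$. Let $P^\circ$ be the instance in which every arm is a fair coin.

**Theorem 2 (Unknown horizon).**

1. *If $\mathrm{Reg}^*_t\le\kappa\sqrt{Kt}$ for all $t$, then for $T\ge K$,*
$$\mathcal I_T(P^\circ)\ge cK\big(e^{-C\kappa^2}\lfloor\log_4(T/K)\rfloor-1\big).$$
*Some policy has $\mathrm{Reg}^*_T\le C\sqrt{KT}$ and $\sup_P\mathcal I_T(P)\le CK\log(eT/K)$ for all $T\ge K$.*
2. *If $\sup_T\mathcal I_T(P^\circ)<\infty$, then*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}^*_T}{\sqrt{KT\log\log T}}\ge c.$$
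*For every $B>0$, some policy has $\sup_{T,P}\mathcal I_T(P)\le B$ and makes this limit superior at most $C$.*

Thus minimax regret at all times costs order $K$ nats for every doubling of the horizon. Any finite positive budget leads to the same asymptotic order of regret.

## 6 Related Work

The SCMI construction and the two arguments behind Lemma 1, a ghost comparison and a chain rule, are adapted from [4]. Information bounds on selection bias originate with Russo and Zou [1]. Nie et al. [5] and Shin et al. [10] study the marginal and conditional bias of bandit sample means.

The closest upper bound follows the approach of Neel and Roth [6], who use differential privacy to limit the dependence of the design on the rewards. An $\epsilon$-private policy has mutual information at most $\epsilon^2T/2$ with the reward table [11], and this bounds $\mathcal D_T$. Private policies achieve regret $\widetilde O(\sqrt{KT}+K/\epsilon)$ [12]. Together these give $\widetilde O(K\sqrt{T/B})$, which matches Theorem 1 up to logarithms at $B=K$ and loses about $K^{1/4}$ at $B=1$.

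Replicability [13] is a related constraint: two runs with a shared seed must have identical designs with probability $1-\rho$. Komiyama et al. [14] obtain worst-case regret $\widetilde O(K^{3/2}\sqrt T/\rho)$ and a lower bound for two arms. Deb and Banerjee [15] study its gap-dependent cost for $K$ arms. That constraint keeps the whole experiment close to a nonadaptive one, whereas a large SCMI budget does not.

Huang et al. [16] show that near-minimax regret requires acquiring $\Omega(K)$ bits about a random *instance*, and derive tradeoffs between memory and batches. Our lower bound shares two devices with theirs: instances with many good arms, and a change of measure confined to the first $n$ pulls of an arm. We bound information about the *noise* at a fixed instance. For this we use a differentiation argument of the fingerprinting type [17], which has been applied to batch CMI in [18], together with a variant of the Hammersley–Chapman–Robbins inequality.

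Our policy borrows geometric thinning from median elimination [19] and comparison against a reference arm from exponential-gap elimination [20]. It also uses the standard bound on records in a random order. The information bound for exponential weights is the distribution-dependent prior argument of [21]. The iterated logarithm in Theorem 2 parallels Farrell's lower bound for sequential tests [22].

## 7 Conclusion and Limitations

We determined the minimax bandit regret under any positive budget on the SCMI of the design. The same rate holds for directed information and, up to a logarithm, for conditional bias.

Both regret and information are worst-case expectations, and the constants are not optimized. We do not know whether the logarithm in $\Lambda$ is necessary when only the bias is constrained. The second part of Theorem 2 is asymptotic, with an initial period that depends on $K$ and $B$. Linear and contextual bandits remain open.

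---

**Appendix organization.** Appendix A proves Lemma 1 and two auxiliary facts. Appendices B and C prove the lower and upper bounds of Theorem 1. Appendices D and E prove Corollary 1 and Theorem 2.

## A Proofs for the general setting

### A.1 Proof of Lemma 1

Let $\varepsilon_t=2U_t-1$ and $M_t=\mathbb E[\varepsilon_t\mid A^T,G_{t-1}]$. Pinsker's inequality gives $\mathbb EM_t^2\le2I(A^T;U_t\mid G_{t-1})$. Given $(A^T,R^{t-1})$, the unselected reward has law $P_{A_t}$. Hence
$$\mathbb E\zeta_t^2=\mathbb E[\zeta_t(R_t-R_{t,1-U_t})]=\mathbb E[\zeta_t(R_{t,1}-R_{t,0})M_t]\le\sqrt{\mathbb E\zeta_t^2\;\mathbb EM_t^2}.$$
Thus $\mathbb E\zeta_t^2\le\mathbb EM_t^2$, and summing proves the first inequality.

Given $(H_{t-1},R_t)$, the design is independent of the pair and the selector. Therefore
$$I(A^T;U_t\mid G_{t-1})\le I(A^T;R_{t,0},R_{t,1},U_t\mid H_{t-1})=I(A^T;R_t\mid H_{t-1}).$$
The last term equals $\mathbb E\,\mathrm{KL}(\mathrm{Law}(R_t\mid A^T,R^{t-1})\|P_{A_t})$. By the chain rule, these terms sum to $\mathcal D_T$. ∎

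### A.2 Information accounting

Our policies proceed in *steps*. Step $i$ pulls a list of arms determined by the earlier decisions $Y^{i-1}$ and receives a vector $X_i$ of fresh rewards. It then draws a finitely valued decision $Y_i$ from a kernel that depends only on $(Y^{i-1},X_i)$.

The *cost* of the step is the mutual information between $Y_i$ and $X_i$ given the realized value of $Y^{i-1}$. A step with an empty list has cost zero.

**Lemma 2.** *For such a policy, stopped after $T$ pulls, $\mathcal D_T$ is at most the expected sum of the costs.*

*Proof.* Let $\mathbb P$ be the law of all decisions and rewards. Let $\mathbb Q$ be the law obtained by drawing each $Y_i$ from its $\mathbb P$-conditional law given $Y^{i-1}$, ignoring $X_i$. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the expected sum of the costs.

Under $\mathbb Q$, the rewards given $A^T$ have law $\bigotimes_tP_{A_t}$. Project both laws onto $(A^T,R^T)$ and discard the nonnegative divergence between the marginals of $A^T$. What remains is $\mathcal D_T$. ∎

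### A.3 Balancing the two terms

**Lemma 3.** *Let $1\le\lambda\le2K/B$, $\mathsf E(n)=K\min\{n,\sqrt{nK/B}\}$ and $\mathsf C(n)=T\sqrt{\lambda/n}$.*

1. *Some $n\in\{1,4,16,\dots\}$ satisfies $\min\{T,\mathsf E(n)+\mathsf C(n)\}\le3\Psi(\lambda)$.*
2. *Some integer $n\in[1,T/2]$ satisfies $\min\{T,\mathsf E(n),\mathsf C(n)\}\ge\Psi(\lambda)/4$.*

*Proof.* Put $n_1=(T\sqrt\lambda/K)^{2/3}\ge1$ and $n_2=T\sqrt{\lambda B}/K^{3/2}\le T$. The increasing function $\mathsf E$ meets the decreasing function $\mathsf C$ at $n^*=\max\{n_1,n_2\}$. Their common value is the smaller of the last two terms in $\Psi(\lambda)$. For the first claim, take the largest power of 4 not exceeding $n^*$.

For the second, take $n=\lfloor\min\{n^*,T/2\}\rfloor$, so that $\mathsf C(n)\ge\mathsf C(n^*)$. If $n\ge n^*/4$, then $\mathsf E(n)\ge\mathsf E(n^*)/4$. Otherwise $n\ge T/4$ and $n^*>T$. In that case $n^*=n_1$ and $\mathsf E(n^*)=Kn^*$, so $\mathsf E(n)=Kn\ge T/2$. ∎

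## B Proof of the lower bound

We identify a Bernoulli instance with its mean vector $\mu$. Define
$$V_{a,i}(\mu)=\sum_{t\le T}\mathbb E\big[\zeta_t^2\,\mathbf 1\{\text{round }t\text{ is the }i\text{th pull of }a\}\big],\qquad V_a=\sum_iV_{a,i}.$$
Lemma 1 gives $\sum_aV_a\le2\mathcal I_T$.

### B.1 Sensitivity of the sample sizes

Fix integers $n\ge1$ and $T'\le T$. Let $f_a(\mu)$ be the probability that arm $a$ is pulled more than $n$ times in the first $T'$ rounds. It is a polynomial in $\mu$.

**Lemma 4.** *Let $v=\mu_a(1-\mu_a)>0$, and obtain the instance $\mu'$ by adding $\epsilon>0$ to $\mu_a$. Then*
$$|f_a(\mu')-f_a(\mu)|\le\frac{\epsilon}{v}\sum_{i\le n}\Big(1+\frac{\epsilon^2}{v}\Big)^{(i-1)/2}\sqrt{V_{a,i}(\mu)}\le\sqrt{\frac{e^{n\epsilon^2/v}-1}{v}\,V_a(\mu)}.$$
*In particular, $(\partial_af_a)^2\le nV_a/v^2$.*

*Proof.* Generate the successive rewards of each arm in advance, and write $X_1,X_2,\dots$ for those of arm $a$. The event $E$ defining $f_a$ depends on these only through $X_1,\dots,X_n$. The likelihood ratio of the first $i$ rewards is
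$$L_i=\prod_{l\le i}\big(1+\epsilon(X_l-\mu_a)/v\big),\qquad \mathbb E_\mu L_i^2=(1+\epsilon^2/v)^i.$$
Telescoping gives
$$f_a(\mu')-f_a(\mu)=\mathbb E_\mu[\mathbf 1_E(L_n-1)]=\frac\epsilon v\sum_{i\le n}\mathbb E_\mu[\mathbf 1_EL_{i-1}(X_i-\mu_a)]. \tag{2}$$

On $E$, the $i$th pull takes place for every $i\le n$. The variable $c_t=\mathbf 1_EL_{i-1}\mathbf 1\{\text{round }t\text{ is that pull}\}$ is a function of $(A^T,R^{t-1})$. Hence the $i$th expectation in (2) equals $\sum_t\mathbb E[c_t\zeta_t]$. By Cauchy–Schwarz, its absolute value is at most $\sqrt{\mathbb EL_{i-1}^2\,V_{a,i}}$.

This proves the first inequality. The second follows from Cauchy–Schwarz over $i$ and a geometric sum. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives the last claim. ∎

### B.2 Proof of Theorem 1, part 2

Let $\mathsf R>0$ bound the regret on all Bernoulli instances. Fix an integer $n\in[1,T/2]$ and take $T'=T$. By Lemma 3, it suffices to prove
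$$\mathsf R\ge c\min\{T,\ \mathsf E(n),\ T\sqrt{\Lambda/n}\}. \tag{3}$$
On $[1/4,3/4]^K$ we have $v\ge3/16$, so Lemma 4 gives
$$\sum_a(\partial_af_a(\mu))^2\le58\,nB. \tag{4}$$

Put $k=K-1$ and $w=\min\{\frac14,\frac1{44}\sqrt{k/(nB)}\}$. We may assume $\mathsf R\le knw/32$ and $\mathsf R\le T/32$, since otherwise (3) holds.

Let $\nu$ be the equal mixture of a point mass at $1/2$ and the uniform law on $[\frac12-w,\frac12]$. Set $\mu_K=1/2$ and draw $\mu_1,\dots,\mu_k$ independently from $\nu$. Define
$$F(x)=\frac1k\sum_{a\le k}\mathbb E\,f_a(x,\mu_{-a}),$$
where $(x,\mu_{-a})$ denotes $\mu$ with coordinate $a$ replaced by $x$.

**Poor arms are dropped.** Averaging the regret over $\mu$ gives
$$\mathsf R\ge kn\int(\tfrac12-x)F(x)\,\nu(dx).$$
The interval $[\frac12-w,\frac12-\frac w2]$ has $\nu$-mass $1/4$. It therefore contains a point $x_0$ with $F(x_0)\le1/4$.

**Optimal arms are then dropped too.** By Jensen's inequality, independence of the coordinates and (4), we have $\int F'^2\,d\nu\le58nB/k$. The continuous part of $\nu$ has density $1/(2w)$. Cauchy–Schwarz therefore gives
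$$|F(\tfrac12)-F(x_0)|\le w\sqrt{116\,nB/k}\le\tfrac14.$$
Thus $F(\frac12)\le\frac12$.

**A slightly better arm must be kept.** Put $\epsilon=8\mathsf R/T\le1/4$. If $\mu_a=\frac12+\epsilon$ and all other means are at most $\frac12$, the event $N_a\le n$ entails regret at least $\epsilon T/2=4\mathsf R$. Hence $F(\frac12+\epsilon)\ge\frac34$, and
$$F(\tfrac12+\epsilon)-F(\tfrac12)\ge\tfrac14. \tag{5}$$

**The increase requires information.** By (4), $|F'|\le\sqrt{58nB}$ on $[1/4,3/4]$. Together with (5), this gives
$$n\epsilon^2\ge1/(928B). \tag{6}$$
Since $\nu$ has an atom of mass $1/2$ at $1/2$,
$$\sum_{a\le k}\mathbb E\,V_a(\tfrac12,\mu_{-a})\le2\,\mathbb E\sum_aV_a(\mu)\le4B.$$
Now Lemma 4 with $v=1/4$, Jensen's inequality and (5) give $\frac1{16}\le\frac{16B}{k}(e^{4n\epsilon^2}-1)$. As $k\ge K/2$ and $B\le K$,
$$4n\epsilon^2\ge\log\Big(1+\frac{K}{512B}\Big)\ge c\log\frac{eK}{B}. \tag{7}$$
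Combining (6) and (7) yields $n\epsilon^2\ge c\Lambda$. This is $\mathsf R\ge cT\sqrt{\Lambda/n}$, which proves (3). ∎

## C Proof of the upper bound

We first analyze two randomized steps, a duel and a thinning step. We combine them into a procedure that selects one good arm, and then use that arm as the reference for elimination. Every step uses fresh rewards, so Lemma 2 applies.

### C.1 Two elementary steps

Let $g(x)$ equal $0$ for $x\le1$, equal $1$ for $x\ge2$, and equal $\sin^2(\pi(x-1)/2)$ in between. Both $\sqrt g$ and $\sqrt{1-g}$ are 2-Lipschitz.

The step $\mathrm{Duel}(a,b,m,\theta,\eta)$ pulls $a$ and $b$ each $m$ times. It estimates $d=\mu_a-\mu_b$ by the difference $\hat d$ of the sample means, and declares that $a$ *wins* with probability $g((\hat d-\theta)/\eta)$. Its *strength* is $\sigma=m\eta^2$. By Hoeffding's inequality, each of the events $\hat d-d\ge x$ and $\hat d-d\le-x$ has probability at most $e^{-mx^2}$ for $x>0$.

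**Lemma 5 (Duels).** *A duel costs at most $C/\sigma$. If $d\le\theta$, then $a$ wins with probability at most $e^{-\sigma}$. If $d\notin(\theta,\theta+3\eta)$, the cost is at most $2e^{-\sigma/2}$.*

*Proof.* A win requires $\hat d>\theta+\eta$, and a loss requires $\hat d<\theta+2\eta$. So a win has probability at most $e^{-\sigma}$ when $d\le\theta$, and a loss has probability at most $e^{-\sigma}$ when $d\ge\theta+3\eta$. In either case the cost is at most the entropy of the outcome. A Bernoulli$(p)$ variable has entropy at most $2\sqrt p$, which proves the last claim.

The first claim is immediate if $\sigma\le2$. Otherwise put
$$Z=(\hat d-d)/\eta,\qquad p=g((d-\theta)/\eta),\qquad \hat p=g((\hat d-\theta)/\eta).$$
The tail bound gives $\mathbb EZ^2\le2/\sigma$ and $\mathbb EZ^4\le4/\sigma^2$. Exchanging $g$ and $1-g$ if needed, assume $p\le1/2$, and set $q=\max\{p,1/\sigma\}\le1/2$. The Lipschitz property gives
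$$|\hat p-q|\le4\sqrt q\,|Z|+4Z^2+1/\sigma.$$
Compare the outcome with the fixed law Bernoulli$(q)$, and bound KL divergence by $\chi^2$ divergence. The cost is at most
$$\frac{\mathbb E(\hat p-q)^2}{q(1-q)}\le\frac Cq\Big(\frac q\sigma+\frac1{\sigma^2}\Big)\le\frac C\sigma .\qquad∎$$

The step $\mathrm{Thin}(S,m,k,\beta)$ pulls every arm of $S$ exactly $m$ times and forms the sample means $\hat\mu_a$. It makes $k$ independent draws from the distribution $\hat\rho(a)\propto e^{\beta\hat\mu_a}$ on $S$, and returns the set $S'$ of arms drawn.

**Lemma 6 (Thinning).** *This step costs at most $k\beta^2/(2m)$. If $|S|\le Mk$ with $M\ge1$, then*
$$\mathbb E\Big[\max_{a\in S}\mu_a-\max_{a\in S'}\mu_a\Big]\le\frac{1+\log M}{\beta}+\frac{\beta}{4m}.$$

*Proof.* Let $\rho(a)\propto e^{\beta\mu_a}$ on $S$, and put $z=\hat\mu-\mu$ and $D=\mathbb E\,\mathrm{KL}(\hat\rho\|\rho)$. Jensen's inequality gives
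$$\mathrm{KL}(\hat\rho\|\rho)=\beta\langle\hat\rho,z\rangle-\log\langle\rho,e^{\beta z}\rangle\le\beta\langle\hat\rho-\rho,z\rangle.$$
Since $\mathbb Ez=0$, the Donsker–Varadhan inequality and Hoeffding's lemma give
$$2D\le2\beta\,\mathbb E\langle\hat\rho,z\rangle\le D+\mathbb E\log\langle\rho,e^{2\beta z}\rangle\le D+\beta^2/(2m).$$
The cost is at most $kD$, which proves the first claim.

Let $a^*$ be a best arm of $S$. For $x>0$, let $Z_x$ be the sum of $e^{\beta(\hat\mu_a-\hat\mu_{a^*})}$ over the arms of $S$ with $\mu_a\le\mu_{a^*}-x$. Given the rewards, all $k$ draws fall among these arms with probability at most $(Z_x/(1+Z_x))^k\le Z_x/k$. By Hoeffding's lemma, $\mathbb EZ_x/k\le Me^{-\beta x+\beta^2/(4m)}$. Integrating the minimum of this bound and 1 over $x>0$ proves the second claim. ∎

### C.2 Selecting one arm

Write $\|\Delta_S\|=(\sum_{a\in S}\Delta_a^2)^{1/2}$.

**Lemma 7 (Selection).** *For nonempty $S\subseteq[K]$, an integer $n\ge1$ and $\lambda\ge1$, there is a procedure $\mathrm{Select}(S,n,\lambda)$ that returns $b\in S$ and has the following properties.*

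- *(a) Its error satisfies $\mathbb E[\max_{a\in S}\mu_a-\mu_b]\le C\sqrt{\lambda/n}$.*
- *(b) Its expected cost is at most $C(Ke^{-\lambda}+1/\lambda)$.*
- *(c) Its pulls have expected regret at most $Cn\sqrt K\,\|\Delta_S\|$.*

*Proof.* **Case 1: $\lambda\le\frac12\log(eK)$.** Let $k$ be the largest power of 8 not exceeding $Ke^{1-\lambda}/\lambda$. Then $1\le k\le K$ and
$$1+\log(K/k)\le\lambda+\log(8\lambda)\le4\lambda.$$
First run $\mathrm{Thin}(S,n,k,\sqrt{n\lambda})$. Then, for $r=1,\dots,\log_8k$, apply $\mathrm{Thin}(\cdot,2^rn,8^{-r}k,\sqrt{2^rn})$ to the current set. Return the single remaining arm.

By Lemma 6, the first step loses at most $5\sqrt{\lambda/n}$ in expectation, and step $r$ loses at most $4/\sqrt{2^rn}$. This gives (a). The costs sum to at most $k\lambda\le eKe^{-\lambda}$, which gives (b).

By Cauchy–Schwarz, the first step has regret at most $n\sqrt K\|\Delta_S\|$. Step $r$ acts on at most $8^{1-r}K$ arms, so its regret is at most $2^rn\sqrt{8^{1-r}K}\,\|\Delta_S\|$. These bounds decay geometrically, which gives (c).

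**Case 2: $\lambda>\frac12\log(eK)$.** Put $N=|S|$ and $M=\lceil\log_2N\rceil$. Order $S$ uniformly at random as $a_1,\dots,a_N$. For $0\le r<M$, block $r$ consists of the indices $i\le N$ with $2^r<i\le2^{r+1}$. Set
$$u_r=2^{(M-r)/4},\qquad m_r=\lceil nu_r^3\rceil,\qquad \eta_r=\frac{2\sqrt{\lambda/n}}{u_r},\qquad\theta_r=16\eta_r.$$
Start with the incumbent $b=a_1$. For $i=2,\dots,N$, run $\mathrm{Duel}(a_i,b,m_r,\theta_r,\eta_r)$, where $r$ is the block of $i$, and replace $b$ by $a_i$ if $a_i$ wins. Return the last incumbent.

These parameters have three properties:

- A duel in block $r$ has strength at least $4\lambda u_r$.
- The thresholds satisfy $\theta_r+3\eta_r\le\theta_{r+1}$, because $19\le16\cdot2^{1/4}$.
- The total number of pulls is at most $4n2^M\sum_ru_r^{-1}\le CnN$.

Let $\mathcal F$ be the event that some duel has $|\hat d-d|>\eta_r$. Then $\Pr(\mathcal F)\le2Ke^{-4\lambda}\le1/K$.

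*Proof of (a).* Let $\chi_i=(|\hat d-d|-\eta_r)_+$ in the duel of $a_i$. A win lowers the incumbent's mean by at most $\chi_i$. After a loss, the incumbent's mean is at least $\mu_{a_i}-19\eta_r-\chi_i$. The final error is therefore at most $19\max_r\eta_r+\sum_i\chi_i$. Moreover,
$$\mathbb E\chi_i\le\int_{\eta_r}^\infty2e^{-m_rx^2}dx\le\eta_re^{-4\lambda}\le\eta_r/K.$$
This proves (a).

*Proof of (b).* Call a duel *contested* if $d>\theta_r$. By Lemma 5, the other duels cost at most $2Ke^{-2\lambda}$ in total.

Outside $\mathcal F$, the incumbent's mean never decreases, and an arm that loses in block $r$ has $d\le\theta_{r+1}$. Throughout block $r$, the incumbent's mean is then at least $\max_{l\le2^r}\mu_{a_l}-\theta_r$. So outside $\mathcal F$, a contested duel requires $\mu_{a_i}>\max_{l\le2^r}\mu_{a_l}$. By symmetry of the random order, this has probability at most $2^{-r}$.

Block $r$ thus contains at most $1+N\Pr(\mathcal F)\le2$ contested duels in expectation. By Lemma 5, their total expected cost is at most $\sum_rC/(\lambda u_r)\le C/\lambda$.

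*Proof of (c).* Let $\bar\Delta$ be the average gap in $S$. Each challenger has expected gap $\bar\Delta$. The incumbent's gap is always at most $\Delta_{a_1}+\mathbf 1_{\mathcal F}N\bar\Delta$, whose expectation is at most $2\bar\Delta$. The regret is therefore at most $CnN\bar\Delta\le Cn\sqrt K\|\Delta_S\|$. ∎

### C.3 The policy

The policy $\mathrm{Elim}(J,\lambda,s)$ takes an integer $J\ge0$ and reals $1\le\lambda\le s$. Put $n=4^J$ and
$$n_j=4^j,\qquad\lambda_j=2^{J-j}\lambda,\qquad s_j=2^{J-j}s,\qquad w_j=\sqrt{s_j/n_j}.$$
Start with $S_0=[K]$. In phase $j=0,\dots,J$, do the following.

1. Compute $b_j=\mathrm{Select}(S_j,n_j,\lambda_j)$.
2. If $j<J$, run $\mathrm{Duel}(b_j,a,n_j,w_j,w_j)$ for every $a\in S_j\setminus\{b_j\}$. Obtain $S_{j+1}$ by removing the arms against which $b_j$ wins.

After phase $J$, pull $b_J$ in every round. The run is cut off after $T$ pulls.

**Lemma 8.** *On every instance, this policy satisfies*
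$$\mathcal D_T\le C\Big(Ke^{-\lambda}+\frac1\lambda+\frac Ks\Big),\qquad \mathrm{Reg}_T\le CK\min\{n,\sqrt{ns}\}+CT\sqrt{\lambda/n}.$$

*Proof.* By Lemmas 5 and 7, phase $j$ has expected cost at most $C(Ke^{-\lambda_j}+1/\lambda_j+K/s_j)$. Summing over $j$ and applying Lemma 2 proves the first bound.

The regret is at most that of the complete phases plus $T\,\mathbb E\Delta_{b_J}$. Put
$$\epsilon_j=\sqrt{\lambda_j/n_j}=8^{(J-j)/2}\epsilon_J\le w_j,\qquad \delta_j=\min_{a\in S_j}\Delta_a.$$

*The reference arms are good.* Given $S_j$ and $b_j$, a fixed best arm of $S_j$ is removed with probability at most $e^{-s_j}$, by Lemma 5. The arm $b_j$ is always kept. Lemma 7(a) therefore gives $\mathbb E[\delta_{j+1}-\delta_j]\le Ce^{-s_j}\epsilon_j$. Since $\delta_0=0$ and $s_j\ge2^{J-j}$,
$$\mathbb E\delta_J\le C\epsilon_J\sum_{h\ge1}e^{-2^h}8^{h/2}\le C\epsilon_J.$$
As $\delta_j\le\delta_J$, a second use of Lemma 7(a) gives $\mathbb E\Delta_{b_j}\le C\epsilon_j$ for every $j$. In particular, the commitment has regret at most $CT\sqrt{\lambda/n}$.

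*The surviving arms are good.* An arm $a$ that survives its duel in phase $j$ satisfies
$$\Delta_a\le\Delta_{b_j}+3w_j+|\hat d-d|,$$
and each duel of this phase has $\mathbb E(\hat d-d)^2\le1/n_j\le w_j^2$. The triangle inequality and Jensen's inequality give $\mathbb E\|\Delta_{S_{j+1}}\|\le C\sqrt Kw_j$. Since $w_j=\sqrt8\,w_{j+1}$, $w_0\ge1$ and all gaps are at most 1,
$$\mathbb E\|\Delta_{S_j}\|\le C\sqrt K\min\{1,w_j\}\qquad(0\le j\le J).$$

*Summing the phases.* The duels of step 2 have regret at most $n_j(\sqrt K\|\Delta_{S_j}\|+K\Delta_{b_j})$. Together with Lemma 7(c), this bounds the expected regret of phase $j$ by $CKn_j\min\{1,w_j\}$. Finally, $n_j=4^{j-J}n$ and $n_jw_j=2^{(j-J)/2}\sqrt{ns}$, and both sequences sum geometrically. ∎

### C.4 Proof of Theorem 1, part 1

Take $\lambda=C_0\Lambda$ and $s=2C_0K/B\ge\lambda$, where $C_0\ge1$. Since $Ke^{-\Lambda}\le B/e$ and $\Lambda\ge\max\{1,1/B\}$, Lemma 8 gives
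$$\mathcal D_T\le CB(e^{-C_0}+2/C_0).$$
This is at most $B$ for a large universal $C_0$. The regret is at most a constant times (1).

Choose $n=4^J$ by Lemma 3, applied with $\Lambda$. If (1) exceeds $T$, pull a fixed arm instead, which has $\mathcal D_T=0$ and regret at most $T$. ∎

## D Proof of Corollary 1

**Part 1.** On $N_a>0$, we have $\mathbb E[\xi_a\mid A^T]=N_a^{-1/2}\sum_{t:A_t=a}\mathbb E[\zeta_t\mid A^T]$. Since $N_a$ is a function of $A^T$, Jensen's inequality, Cauchy–Schwarz and Lemma 1 give
$$\mathrm{Bias}_T\le\sum_t\mathbb E\zeta_t^2\le2B.$$
Now fix a null instance, and consider the experiment that draws $A^T$ from its marginal law before any rewards. There the test rejects with probability at most $\alpha$. The actual experiment has divergence $\mathcal D_T\le B$ from this one, so Pinsker's inequality proves the claim.

**Part 2.** Differentiating the likelihood of the observed history gives
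$$\partial_af_a=-\mathbb E\big[\mathbf 1\{N_a\le n\}\sqrt{N_a}\,\xi_a\big]/v .$$
Hence $(\partial_af_a)^2\le n\,\mathbb E[(\mathbb E[\xi_a\mid N_a])^2]/v^2$, and (4) holds under the bias constraint. Appendix B.2 uses the budget only through (4) up to and including (6), so that part of the argument applies unchanged.

In place of (7), let $\epsilon\to0$ in (2) to obtain $|\partial_af_a|\le\sqrt{n/v}$. With (5), this gives $n\epsilon^2\ge c$ for $\epsilon=8\mathsf R/T$. Thus (3) holds with $1+1/B$ in place of $\Lambda$, and Lemma 3 completes the proof. ∎

## E Proof of Theorem 2

Throughout, put $t_\ell=4^\ell K$ for $\ell\ge1$.

### E.1 Lower bounds

Fix $T$, and put $\bar V_i=K^{-1}\sum_aV_{a,i}(P^\circ)$. Then $\sum_i\bar V_i\le2\mathcal I_T(P^\circ)/K$. For each $\ell$ with $t_\ell\le T$, set
$$n_\ell=\tfrac32\,4^\ell,\qquad\epsilon_\ell=24\,\mathrm{Reg}^*_{t_\ell}/t_\ell,$$
and define $f_a$ with $n=n_\ell$ and $T'=t_\ell$.

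Suppose first that $\epsilon_\ell\le1/2$. Under $P^\circ$, the average of the $f_a$ is at most $t_\ell/(Kn_\ell)=2/3$. If $\mu_a$ is raised by $\epsilon_\ell$, then pulling $a$ at most $n_\ell\le3t_\ell/4$ times entails regret at least $6\,\mathrm{Reg}^*_{t_\ell}$. So $f_a$ becomes at least $5/6$.

Averaging the first inequality of Lemma 4 over $a$ gives
$$\tfrac16\le4\epsilon_\ell e^{2n_\ell\epsilon_\ell^2}\sum_{i\le n_\ell}\sqrt{\bar V_i}.$$
Since $\sum_{i\le n}i^{-1/2}\le2\sqrt n$, Cauchy–Schwarz gives
$$\Big(\sum_{i\le n}\sqrt{\bar V_i}\Big)^2\le2n\sum_{i\le n}\sqrt{i/n}\,\bar V_i.$$
Combining these bounds and using $x\le e^x$, we obtain
$$e^{-5n_\ell\epsilon_\ell^2}\le1152\sum_{i\le n_\ell}\sqrt{i/n_\ell}\;\bar V_i.$$

For each $i$, we have $\sum_{\ell:n_\ell\ge i}\sqrt{i/n_\ell}\le2$. The indices with $\epsilon_\ell>1/2$ contribute less than 1 to $\sum_\ell e^{-5n_\ell\epsilon_\ell^2}$. Summing over $\ell$ therefore yields
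$$\sum_{\ell:\,t_\ell\le T}\exp\Big(-4320\,\frac{(\mathrm{Reg}^*_{t_\ell})^2}{Kt_\ell}\Big)\le1+\frac{4608\,\mathcal I_T(P^\circ)}{K}.$$

The lower bound in part 1 follows immediately. If $\mathcal I_T(P^\circ)$ is bounded, the series converges, so its $\ell$th term is at most $1/\ell$ infinitely often. Since $\log\ell\sim\log\log t_\ell$, this proves the lower bound in part 2.

### E.2 Upper bounds

Divide time into epochs of lengths $t_1,t_2,\dots$ and restart the policy in each. The costs of the epochs add. For part 1, use the policy of Theorem 1 with $B=K$ in every epoch. Each epoch costs at most $K$, and the regret bounds $C\sqrt{Kt_\ell}$ sum geometrically.

For part 2, choose $\ell_0\ge2$ with $4\log\ell_0>\frac12\log(eK)$. Pull a fixed arm before epoch $\ell_0$. In epoch $\ell\ge\ell_0$, run $\mathrm{Elim}(\ell,4\log\ell,4\log\ell)$. By Lemma 8, this epoch has regret at most $C\sqrt{Kt_\ell\log\ell}$. The required limit superior is therefore at most $C$, whatever the value of $\ell_0$.

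It remains to bound the total cost on a fixed instance. Every call to Select is in Case 2, so every step with positive cost is a duel. Give a duel in phase $j$ of epoch $\ell$ the *type* $(h,p)$. Here $h=\ell-j$, while $p=M-r$ inside Select and $p=0$ otherwise. There are at most $K$ values of $p$, and each epoch has at most $2K$ duels for each $h$.

A duel of type $(h,p)$ in epoch $\ell$ has strength at least $2^{h+2}\log\ell$. Its threshold has the form
$$\theta=c_{h,p}\,2^{-\ell}\sqrt{\log\ell},$$
where $c_{h,p}$ depends only on the type, and $\eta\le\theta$.

Call a duel *critical* if $\theta<d<4\theta$. By Lemma 5, the other duels cost at most
$$\sum_{\ell\ge\ell_0}\sum_{h\ge0}4K\,\ell^{-2^{h+1}}\le CK/\ell_0$$
in total.

For a fixed type, $\theta$ shrinks by a factor of at least $3/2$ from one epoch to the next. The difference $d$ takes at most $K^2$ values, and each is critical for that type in at most four epochs. There are thus at most $8K^3$ critical duels of each type, and by Lemma 5 each costs at most $C/(2^h\log\ell_0)$. Summing over the types bounds their total cost by $CK^4/\log\ell_0$.

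Both bounds are uniform in the instance and tend to zero as $\ell_0\to\infty$. For large enough $\ell_0$, Lemmas 1 and 2 give $\sup_{T,P}\mathcal I_T(P)\le B$. ∎
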